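# The Complexity of Admissible Explanations in Probabilistic Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the credal semantics a probabilistic logic program may have many probability models, and maximum a posteriori inference selects an explanation of largest lower probability. We ask whether this explanation is a most probable one in *at least one* probability model. For consistent programs, from propositional normal to bounded-arity disjunctive, the question is PSPACE-complete. For inputs of size $n$ and any fixed $\varepsilon>0$, it is PSPACE-hard even to tell an explanation that wins by a factor $2^{n^{1-\varepsilon}}$ in some model from one that loses by that factor in every model. In contrast, the factor by which an explanation must lose can be approximated within $2^{\varepsilon n}$ in the polynomial hierarchy. When explanations are complete interpretations, deciding whether a given one is most probable in some model is $\mathsf{coNP}^{\mathsf{PP}}$-complete.

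## 1 Introduction

This paper examines whether the explanations computed from a probabilistic logic program are ever the most probable ones. The credal semantics associates a set of probability models with a program. Cozman and Mauá [5] define most probable explanations (MPE) and maximum a posteriori explanations (MAP) by maximizing the lower probability over this set. They find that MAP is $\mathsf{NP}^{\mathsf{PP}}$-complete for every class of programs they consider, so that multiple stable models seem to cost nothing.

Such a *maximin* explanation may lose to some rival in every probability model, with the rival depending on the model. Call an explanation *admissible* if some model makes it most probable. Its *shortfall* is the smallest factor, over all models, by which it trails the best explanation. Both notions are governed by the *minimax value*, obtained by exchanging the maximization over explanations with the minimization over models.

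Table 1 collects our results. Admissibility for MAP is PSPACE-complete, already with two stable models per total choice. The main result is that, with polynomially many stable models per total choice, hardness survives an almost exponential multiplicative gap. By comparison, the maximin value can be approximated within any constant factor in the polynomial hierarchy. We also show that the gap cannot be made fully exponential unless that hierarchy equals PSPACE.

| | MPE | MAP |
|---|---|---|
| Maximin value exceeds $\gamma$ (known [5]) | $\Sigma_2^P$ to $\Sigma_4^P$, by class | $\mathsf{NP}^{\mathsf{PP}}$ |
| Minimax value exceeds $\gamma$ | $\mathsf{NP}^{\mathsf{PP}}$ | PSPACE |
| Admissibility | $\mathsf{coNP}^{\mathsf{PP}}$ | PSPACE |
| Shortfall within $2^{n^{1-\varepsilon}}$ | PH oracle suffices | PSPACE-hard |
| Shortfall within $2^{\varepsilon n}$ | PH oracle suffices | PH oracle suffices |

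**Table 1.** Consistent normal or disjunctive programs, propositional or of bounded arity, under the credal semantics. The first three rows state completeness under many-one reductions. The input size is $n$, and $\varepsilon\in(0,1)$ is fixed.

Section 2 gathers the tools we need from logic programming and complexity theory, and Section 3 describes the credal semantics. Section 4 defines the problems, discusses earlier work and proves the results. Section 5 lists what remains open.

## 2 Background

A *disjunctive logic program* is a finite set of function-free rules
$$A_1\vee\dots\vee A_h \;\text{:-}\; B_1,\dots,B_j,\ \mathbf{not}\ B_{j+1},\dots,\mathbf{not}\ B_l.$$
It is *normal* if $h=1$ throughout, and *propositional* if it has no logical variables. We fix a bound on predicate arity, so there are polynomially many ground atoms. An *interpretation* gives a truth value to each of them. It is a *stable model* if it is a subset-minimal model of those ground rules whose bodies it satisfies.

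For example, suppose a machine has failed, and that a failure not caused by hardware is caused by a driver or by a configuration file:
$$\mathsf{driver}\vee\mathsf{config}\;\text{:-}\;\mathbf{not}\ \mathsf{hardware}.$$
This program has two stable models. If the fact $\mathsf{hardware}$ is added, it has one.

Our reductions use two standard devices. An atom $\mathsf y$ is made *free* by the rules $\mathsf y\,\text{:-}\,\mathbf{not}\ \mathsf y'$ and $\mathsf y'\,\text{:-}\,\mathbf{not}\ \mathsf y$, where $\mathsf y'$ is fresh. A NAND gate $\mathsf g$ with inputs $\mathsf u,\mathsf v$ is expressed by $\mathsf g\,\text{:-}\,\mathbf{not}\ \mathsf u$ and $\mathsf g\,\text{:-}\,\mathbf{not}\ \mathsf v$. A Boolean circuit over facts and free atoms thus becomes a normal program with exactly one stable model per assignment to the free atoms.

We write PH for the polynomial hierarchy. Computing *with a PH oracle* means computing in deterministic polynomial time with an oracle in some fixed $\Sigma_k^P$. To *approximate $z$ within a factor $f$* is to output a number in $[z,fz]$. We rely on four published results.

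- **(R1)** With bounded arity, it can be decided with a PH oracle whether an interpretation is a stable model, and whether some or all stable models satisfy given literals [7].
- **(R2)** For every $k$, $\mathsf P^{\mathsf{PP}^{\Sigma_k^P}}=\mathsf P^{\mathsf{PP}}$ [24]. Hence $\mathsf{NP}^{\mathsf{PP}^{\Sigma_k^P}}=\mathsf{NP}^{\mathsf{PP}}$, as used in [5].
- **(R3)** Let $f(x,y)$ be a nonnegative integer computable with a PH oracle, where $y$ has length polynomial in $|x|$. Then $\sum_y f(x,y)$ can be approximated within any fixed factor above 1 with a PH oracle. This is Stockmeyer's theorem [23], relativized and applied to the pairs $(y,j)$ with $0\le j<f(x,y)$.
- **(R4)** Perfect matching in bipartite graphs with $N$ vertices is decided by uniform circuits of quasi-polynomial size and depth $O(\log^2N)$ [9]. Depth-first evaluation therefore decides it in space polylogarithmic in $N$.

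We also need the sum-check protocol of Shamir [21], in Shen's form [22]. Let $\Phi$ be a closed prenex quantified Boolean formula with variables $z_1,\dots,z_v$ and a matrix of $c\geq1$ clauses in 3CNF. Deciding its truth is PSPACE-complete. Put $d=3c$ and $L=v(v+3)/2\ge 2$, and let $\mathbb F$ be a finite field.

Form a list of operators $O_1,\dots,O_L$ by writing, for $j=1,\dots,v$, the quantifier of $z_j$ followed by linearizations in $z_1,\dots,z_j$. An operator acting on the variable $z$ maps a polynomial with restrictions $g|_0,g|_1$ at $z=0,1$ to
$$g|_0\,g|_1\quad(\forall),\qquad 1-(1-g|_0)(1-g|_1)\quad(\exists),\qquad (1-z)\,g|_0+z\,g|_1\quad(\text{linearization}).$$
Let $g_L$ be the usual arithmetization of the matrix, and let $g_{i-1}=O_ig_i$. Then $g_0\in\{0,1\}$ is the truth value of $\Phi$. Quantifiers are applied only to multilinear polynomials, so every $g_i$ has degree at most $d$ in each variable.

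Given $r_1,\dots,r_i\in\mathbb F$, start with all variables at zero and, for $j=1,\dots,i$, overwrite the variable of $O_j$ with $r_j$. Let $f_i(r_1,\dots,r_i)$ be the value of $g_i$ at the resulting point. Write $r_{<i}$ for $(r_1,\dots,r_{i-1})$. Then $h_{r_{<i}}(t)=f_i(r_{<i},t)$ is a polynomial of degree at most $d$, and
$$f_{i-1}(r_{<i})=C_i\big(r_{<i},\,h_{r_{<i}}(0),\,h_{r_{<i}}(1)\big),\tag{1}$$
where $C_i$ evaluates the appropriate one of the three expressions above.

A *transcript* is any sequence $x=(p_1,r_1,\dots,p_L,r_L)$ in which $r_i\in\mathbb F$ and $p_i$ is a polynomial given by $d+1$ coefficients in $\mathbb F$. Put $c_0=1$ and $c_i=p_i(r_i)$. The transcript is *accepted* if
$$c_{i-1}=C_i\big(r_{<i},p_i(0),p_i(1)\big)\ \text{ for all } i,\qquad\text{and}\qquad c_L=f_L(r_1,\dots,r_L).$$
This test takes a number of field operations polynomial in $|\Phi|$. Round $i$ is *honest* if $p_i=h_{r_{<i}}$. The following two properties are all we use.

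- **(S1)** If $\Phi$ is true, every transcript whose rounds are all honest is accepted.
- **(S2)** If $\Phi$ is false, every accepted transcript has a dishonest round. If $i$ is its last dishonest round, then $r_i$ is a root of the nonzero polynomial $p_i-h_{r_{<i}}$.

Property (S1) follows from (1). For (S2), an honest first round would give $c_0=f_0=0$, so round 1 is dishonest. At the last dishonest round we have $c_i=f_i(r_1,\dots,r_i)$: this is the final test if $i=L$, and otherwise it follows from (1) and the honesty of round $i+1$. Thus $p_i(r_i)=h_{r_{<i}}(r_i)$.

## 3 Probabilistic logic programming

A *probabilistic disjunctive logic program* (PDLP) extends a disjunctive program with independent *probabilistic facts* $\alpha::A$, where $\alpha\in[0,1]$ is rational. When the rules are normal we call it a PLP. As usual, the ground probabilistic facts have distinct atoms, and these atoms occur in no head of a ground rule.

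A *total choice* $\theta$ says which ground probabilistic facts are present. Its probability $\mathbb P(\theta)$ is the product of the corresponding factors $\alpha$ or $1-\alpha$. Let $\Gamma(\theta)$ be the set of stable models of the rules together with the chosen facts. These sets are pairwise disjoint. Input programs are assumed *consistent*, meaning that no $\Gamma(\theta)$ is empty.

A *probability model* is obtained by dividing each mass $\mathbb P(\theta)$, in any way, among the members of $\Gamma(\theta)$. The *credal semantics* is the set of all probability models [6, 14]. The lower probability $\underline{\mathbb P}$ of an event is the mass of the total choices whose stable models all satisfy it. The upper probability $\overline{\mathbb P}$ is the mass of those with at least one such stable model.

Add $0.2::\mathsf{hardware}$ to our example. The three diagnoses have lower probabilities $0.2$, $0$ and $0$, so the maximin diagnosis is hardware. Yet every probability model gives at least $0.4$ to one of the other two diagnoses.

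## 4 Complexity results

An instance consists of a PDLP, a set $\mathbf E$ of ground literals (the *evidence*), and a list $\mathbf M$ of $m\geq 1$ ground atoms. Its total size is $n\ge m$. An *explanation* $\mathbf Q$ is a truth assignment to $\mathbf M$. We speak of *MPE* when $\mathbf M$ contains every ground atom, and of *MAP* in general. The *minimax value* and the *shortfall* of $\mathbf Q$ are
$$\mu=\min_{\mathbb P}\max_{\mathbf Q}\mathbb P(\mathbf Q,\mathbf E),\qquad\quad \rho(\mathbf Q)=\inf_{\mathbb P:\ \mathbb P(\mathbf Q,\mathbf E)>0}\ \max_{\mathbf Q'}\frac{\mathbb P(\mathbf Q'\mid\mathbf E)}{\mathbb P(\mathbf Q\mid\mathbf E)},$$
where $\mathbb P$ ranges over probability models. The shortfall is considered only when $\overline{\mathbb P}(\mathbf Q,\mathbf E)>0$. In the example, $\mu=0.4$ and the hardware diagnosis has shortfall 2.

The *minimax problem* has as **input** an instance and a rational $\gamma\in[0,1]$. Its **output** is whether $\mu>\gamma$.

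The *admissibility problem* has as **input** an instance and an explanation $\mathbf Q$. Its **output** is whether some probability model has $\mathbb P(\mathbf E)>0$ and $\mathbb P(\mathbf Q\mid\mathbf E)\ge\mathbb P(\mathbf Q'\mid\mathbf E)$ for all $\mathbf Q'$.

Admissibility is Levi's E-admissibility [11] for the 0/1 loss, and it is well known that maximin decisions may lack it [25]. For explicitly listed options, admissibility and deviations from it are handled by linear programming [10]. Work on explanations under the credal semantics ranks them by lower or upper probability [1, 2, 5, 15]. We know of no earlier treatment of admissibility in that setting.

Exact PSPACE-hardness is a familiar effect of describing graphs by circuits [17], but that method supplies no useful gap. Gaps have been obtained from arithmetization by Feige and Kilian [8] for short games, and recently by Liu [13], whose result is the closest to Theorem 4. Liu shows that it is PSPACE-hard, with a constant gap in total variation, to decide whether some input distribution makes the output of a randomized circuit close to uniform. There the free choice is made without seeing the random seed, just as a prover must speak before seeing the next challenge. Under the credal semantics the free choice sees *all* the randomness, so a different reduction is needed.

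We first connect our three notions. Part (a) below is essentially the first step of the maximum entropy algorithm for belief functions [16], which is implemented by network flows in [27]. For a set $A$ of explanations, $(A,\mathbf E)$ denotes the event that $\mathbf E$ holds and the explanation lies in $A$.

**Theorem 1.** *For every consistent PDLP:*

*(a) $\mu=\max_{A\neq\emptyset}\underline{\mathbb P}(A,\mathbf E)/|A|$.*

*(b) If $\overline{\mathbb P}(\mathbf Q,\mathbf E)>0$, then $\rho(\mathbf Q)=\max\{1,\ \mu/\overline{\mathbb P}(\mathbf Q,\mathbf E)\}$. An explanation $\mathbf Q$ is admissible iff $\overline{\mathbb P}(\mathbf Q,\mathbf E)$ is positive and at least $\mu$.*

*Proof.* (a) Averaging over $A$ gives $\mu\ge\underline{\mathbb P}(A,\mathbf E)/|A|$. Conversely, take a model minimizing $\sum_{\mathbf Q}\mathbb P(\mathbf Q,\mathbf E)^2$. Let $t$ be the largest $\mathbb P(\mathbf Q,\mathbf E)$, and let $A$ be the set of explanations attaining it. We may assume $t>0$. If a total choice contributed mass to $(A,\mathbf E)$ and also had a stable model outside this event, moving a little mass to that stable model would decrease the sum of squares. Hence $\underline{\mathbb P}(A,\mathbf E)=\mathbb P(A,\mathbf E)=t|A|\ge\mu|A|$.

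(b) In each model, the maximum defining $\rho(\mathbf Q)$ is at least 1 and at least $\mu/\overline{\mathbb P}(\mathbf Q,\mathbf E)$. Now start from a model attaining $\mu$. Whenever a total choice has a stable model satisfying $\mathbf Q$ and $\mathbf E$, move all its mass there. Then $\mathbb P(\mathbf Q,\mathbf E)=\overline{\mathbb P}(\mathbf Q,\mathbf E)$, while $\mathbb P(\mathbf Q',\mathbf E)\le\mu$ for $\mathbf Q'\ne\mathbf Q$. So the bound is attained. Finally, a model witnessing admissibility must have $\mathbb P(\mathbf Q,\mathbf E)>0$. □

For MPE, the exchange of quantifiers amounts to counting stable models.

**Theorem 2.** *For MPE, the minimax problem is $\mathsf{NP}^{\mathsf{PP}}$-complete and admissibility is $\mathsf{coNP}^{\mathsf{PP}}$-complete. Membership holds for consistent bounded-arity PDLPs, and hardness for consistent propositional PLPs. In these classes $\mu$ and $\rho$ can be approximated within any fixed factor above 1 with a PH oracle.*

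*Proof.* Membership: distinct total choices share no explanation, so each can be treated separately. Hence $\mu$ is the largest $\mathbb P(\theta)/|\Gamma(\theta)|$ among those $\theta$ whose stable models all satisfy $\mathbf E$, or zero if there are none. To decide whether $\mu>\gamma$, guess $\theta$, check the evidence and count the stable models. By (R1) and (R2) this is in $\mathsf{NP}^{\mathsf{PP}}$.

The value $\overline{\mathbb P}(\mathbf Q,\mathbf E)$ is $\mathbb P(\theta)$ if $\mathbf Q$ satisfies $\mathbf E$ and belongs to some $\Gamma(\theta)$, and is zero otherwise. So Theorem 1 puts admissibility in $\mathsf{coNP}^{\mathsf{PP}}$. For the approximations, estimate $|\Gamma(\theta)|$ by (R3) and maximize over $\theta$ with one more oracle level.

Hardness: given $\varphi(X,Y)$ with $|X|=k$ and $|Y|=l\ge1$, let $N(x)$ be the number of assignments $y$ falsifying $\varphi(x,y)$. Deciding whether $\min_xN(x)<2^{l-1}$ is the $\mathsf{NP}^{\mathsf{PP}}$-complete problem E-MAJSAT [12].

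Represent $X$ by facts of probability $1/2$, and represent $Y$ and one more bit $b$ by free atoms. Let a circuit make $\mathsf{bad}$ false exactly when either $b=0$ and $y=0$, or $b=1$ and $\varphi(x,y)$ is false. Add the rule $\mathsf{clash}\,\text{:-}\,\mathsf{bad},\mathbf{not}\ \mathsf{clash}$, which eliminates the stable models containing $\mathsf{bad}$. Each $x$ now has $1+N(x)$ stable models.

Put $H=2^{l-1}+1$ and $\alpha=1/(H+1)$, and add a fact $\alpha::\mathsf a$ that occurs in no rule. With empty evidence and $\gamma=\alpha2^{-k}$,
$$\mu=\frac{(1-\alpha)2^{-k}}{1+\min_xN(x)}=\gamma\cdot\frac{H}{1+\min_xN(x)}.$$
So $\mu>\gamma$ iff the E-MAJSAT instance is positive. The stable model with $\mathsf a$ true and $x,y,b$ all zero has upper probability $\gamma$. It is therefore admissible iff the instance is negative. □

For MAP, different total choices can produce the same explanation, and we face a load balancing problem. Let $D$ be the product of the denominators of the ground probabilistic facts, and let $w(\theta)=D\,\mathbb P(\theta)$, an integer. Let $U$ consist of the total choices of positive probability whose stable models all satisfy $\mathbf E$. For $\theta\in U$, let $\Delta(\theta)$ be the set of explanations occurring in $\Gamma(\theta)$.

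All mass outside $U$ can be placed on stable models that violate $\mathbf E$. So $\lambda=D\mu$ is the least possible maximum load when each weight $w(\theta)$, for $\theta\in U$, is divided among $\Delta(\theta)$.

**Theorem 3.** *For MAP in consistent bounded-arity PDLPs, the minimax and admissibility problems are in PSPACE, and $\mu$ and $\rho$ can be computed exactly in polynomial space.*

*Proof.* Write $D\gamma=a/b$ with integers $a\geq0$ and $b\geq1$. Build a bipartite graph with $b\,w(\theta)$ left copies of each $\theta\in U$ and $a$ right copies of each explanation. Join copies of $\theta$ and $\mathbf Q$ when $\mathbf Q\in\Delta(\theta)$. By Hall's theorem, some matching covers the left side iff
$$b\sum_{\theta\in U:\ \Delta(\theta)\subseteq A}w(\theta)\ \le\ a|A|\qquad\text{for every set } A \text{ of explanations}.$$
By Theorem 1(a), this says that $\mu\le\gamma$.

If the left side is the larger one, there is no such matching. Otherwise, add left vertices adjacent to the whole right side until the sides are equal, and ask for a perfect matching. The graph has $2^{\mathrm{poly}(n)}$ vertices, and each entry of its adjacency matrix can be computed in polynomial space. Running (R4), and recomputing entries whenever they are needed, takes polynomial space.

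By Theorem 1(a), $\lambda$ is a fraction with numerator at most $D$ and denominator at most $2^m$, so it can be found by trying all such fractions. Upper probabilities are computable in polynomial space, and Theorem 1(b) gives the remaining claims. □

We turn to the main result. A total choice will be an entire transcript, and a stable model will choose which part of it to erase. The erasure can be made almost reversible exactly when the formula is false. The argument exploits the uniqueness of honest messages, a property isolated in [19] and used for hardness results in [4]. The count in case (ii) is the one familiar from hat guessing games [3].

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. From a quantified Boolean formula $\Phi$ one can construct in polynomial time a MAP instance of size $n$, with a consistent propositional PLP and empty evidence, and an explanation $\mathbf Q^*$. Each total choice has at most $n^\varepsilon$ stable models, $\mathbf Q^*$ is the unique explanation of largest lower probability, and with $G=2^{n^{1-\varepsilon}}$:*

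*(i) if $\Phi$ is false, some probability model has $\mathbb P(\mathbf Q^*)>G\cdot\mathbb P(\mathbf Q)$ for every $\mathbf Q\ne\mathbf Q^*$;*

*(ii) if $\Phi$ is true, every probability model has $\mathbb P(\mathbf Q)>G\cdot\mathbb P(\mathbf Q^*)$ for some $\mathbf Q$.*

*Hence, for such programs, the minimax and admissibility problems are PSPACE-hard, and so is approximating $\mu$ or $\rho$ within a factor $G$.*

*Proof.* Let $s$ be the least number of the form $2\cdot3^j$ that is at least $|\Phi|^\kappa$, where $\kappa\geq1$ is a constant chosen below. Take the field of size $q=2^s$ defined over $\mathrm{GF}(2)$ by $t^s+t^{s/2}+1$, which is irreducible for such $s$ [26]. Transcripts are exactly the bit strings of length $u=L(d+2)s$.

The *$i$th view* of a transcript $x$ is
$$\pi_i(x)=(i;\ p_1,r_1,\dots,p_{i-1},r_{i-1},p_i;\ r_{i+1},\dots,r_L).$$
It omits the challenge $r_i$ and all later messages, but it keeps the later challenges.

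The program has $u+1$ facts of probability $1/2$, describing a transcript $x$ and a bit $a$. Every total choice thus has probability $\omega=2^{-u-1}$. There are $\lceil\log_2L\rceil$ free atoms, whose value modulo $L$ selects an index $i\in\{1,\dots,L\}$. The atoms in $\mathbf M$ are the outputs of a circuit that returns:

- a fixed string $\mathbf Q^*$, if $a=1$ and the first $u-s/2$ bits of $x$ are zero;
- the view $\pi_i(x)$, if $a=0$ and $x$ is accepted;
- the *private* explanation $(a,x)$, otherwise.

The three kinds of output carry different tags and are padded to a common length.

In every model $\mathbb P(\mathbf Q^*)=\sqrt q\,\omega$, and each private explanation that occurs has probability $\omega$. A view has lower probability zero, because any total choice producing it can also produce a view with another index. So $\mathbf Q^*$ is the unique maximin explanation.

Suppose $\Phi$ is false. For each accepted $x$, place the mass of the total choice $(0,x)$ on a stable model that selects the *last dishonest round* of $x$. This round exists by (S2). We claim that each view receives at most $d$ total choices.

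Indeed, a view with index $i$ contains $r_{<i}$ and $p_i$, so it determines the polynomial $p_i-h_{r_{<i}}$. For any transcript sent to this view, (S2) says that this polynomial is nonzero and has $r_i$ as a root. This leaves at most $d$ values for $r_i$. Once $r_i$ is chosen, all challenges are known. The rounds after $i$ are honest, so the challenges determine $p_{i+1},\dots,p_L$, and the transcript is recovered. This proves the claim, and in this model
$$\mathbb P(\mathbf Q)\le d\,\omega=\frac{d}{\sqrt q}\,\mathbb P(\mathbf Q^*)\qquad\text{for all }\mathbf Q\ne\mathbf Q^*.\tag{2}$$

Suppose now that $\Phi$ is true. Each of the $q^L$ challenge sequences has exactly one fully honest transcript, and by (S1) it is accepted. In such a transcript $p_1,\dots,p_i$ depend only on $r_{<i}$. So its $i$th view is determined by $i$ and the $L-1$ challenges other than $r_i$. These $q^L$ total choices are therefore confined to at most $Lq^{L-1}$ explanations. In every model, one of these explanations has
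$$\mathbb P(\mathbf Q)\ge\frac{q}{L}\,\omega=\frac{\sqrt q}{L}\,\mathbb P(\mathbf Q^*).\tag{3}$$

It remains to compare the gap with $n$. Each field operation has a circuit of size $s(\log s)^{O(1)}$, constructible in polynomial time, by fast polynomial multiplication [20] and reduction modulo the trinomial. Hence
$$s\le n\le|\Phi|^{O(1)}\,s\,(\log s)^{O(1)},$$
with exponents independent of $\kappa$. Choose $\kappa$ so that $n\le s^{1+\varepsilon}$ and $2L\le s^\varepsilon$ for all large $\Phi$; small formulas can be padded. Each total choice then has fewer than $2L\le n^\varepsilon$ stable models. Moreover, for large $\Phi$,
$$n^{1-\varepsilon}\le s^{1-\varepsilon^2}<\frac s2-\log_2\max\{d,L\}.$$
So $G<\sqrt q/\max\{d,L\}$, and (2) and (3) give (i) and (ii).

Finally, put $\gamma=\sqrt q\,\omega$. In case (i), $\mu=\gamma$ and $\rho(\mathbf Q^*)=1$. In case (ii), $\mu>G\gamma$ and $\rho(\mathbf Q^*)>G$. As PSPACE is closed under complement, the hardness claims follow. □

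Theorem 4 also applies to two natural repairs of maximin MAP. The first, in the spirit of Levi [11], returns an admissible explanation of largest lower probability. On our instances it returns $\mathbf Q^*$ iff $\Phi$ is false, so it is PSPACE-hard.

The second repair takes a model whose marginal on $\mathbf M$ has maximum entropy, and returns a mode of that marginal. Suppose $\Phi$ is false. Let $A$ be the set of explanations other than $\mathbf Q^*$ that have the highest probability $t$ in this model. The exchange in the proof of Theorem 1(a) also increases entropy, so $\underline{\mathbb P}(A)=t|A|$. Then (2) gives $t\le d\omega$. Together with (ii), this shows that it is PSPACE-hard even to find an explanation whose probability is within a factor $G$ of that of the mode.

With a smaller gap, one free atom is enough.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. For MAP, deciding admissibility and approximating the shortfall within $1+n^{-\varepsilon}$ are PSPACE-hard for propositional PLPs with exactly two stable models per total choice. This holds with empty evidence and for the unique maximin explanation.*

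*Proof.* Add unused quantified variables to $\Phi$ until $L\ge d+1$. Choose the field as before, so that $2L\le n^\varepsilon$ and $q\ge2L^2$. Facts of probability $1/2$ now describe $a$, $x$ and an index $i\in\{1,\dots,2^{\lceil\log_2L\rceil}\}$. Let $\omega$ be the probability of a total choice. There is one free atom $b$, and the circuit returns, with distinct tags:

- $\mathbf Q^*$, if $a=1$, $x$ is all zeros and $i\le L-1$;
- the view $\pi_i(x)$ when $b=1$ and the full transcript $x$ when $b=0$, if $a=0$, $i\le L$ and $x$ is accepted;
- the private explanation $(a,x,i)$, otherwise.

Then $\mathbb P(\mathbf Q^*)=(L-1)\omega$ in every model, and all other explanations have lower probability at most $\omega$.

If $\Phi$ is false, choose $b=1$ exactly when $i$ is the last dishonest round of the accepted transcript $x$. Each such transcript receives mass $(L-1)\omega$. By the claim in the previous proof, each view receives at most $d\omega\le(L-1)\omega$. So $\mathbf Q^*$ is admissible.

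If $\Phi$ is true, consider the $Lq^L$ total choices with $a=0$, $i\le L$ and $x$ fully honest. They are confined to at most $q^L+Lq^{L-1}$ explanations. Therefore
$$\frac{\mu}{\omega}\ge\frac{L}{1+L/q}\ge L-\frac{L^2}{q}\ge L-\frac12 .$$
By Theorem 1, $\rho(\mathbf Q^*)\ge1+\frac1{2(L-1)}>1+n^{-\varepsilon}$. □

The last result shows that the exponent in Theorem 4 cannot be raised to a linear one unless PH equals PSPACE. Its proof uses exponential prices, as in fractional packing [18], with steps so large that a constant number of rounds suffices. It needs no bound on the number of stable models.

**Theorem 6.** *Fix $\varepsilon>0$. For MAP in consistent bounded-arity PDLPs, $\mu$ and $\rho$ can be approximated within a factor $2^{\varepsilon m}\le2^{\varepsilon n}$ with a PH oracle whose level depends only on $\varepsilon$.*

*Proof.* By Theorem 1(b) and (R3), it suffices to approximate $\lambda=D\mu$ within $2^{\varepsilon m/2}$. If $U$ is empty, which the oracle can detect, then $\lambda=0$. Otherwise $2^{-m}\le\lambda\le D$. Put
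$$k=\lceil5/\varepsilon\rceil,\qquad T=k(k+1),\qquad K=2^{\lceil m/k\rceil},$$
so that $K^k\ge2^m$. For $m$ above a constant, $K>2^T$ and $4TK^2\le2^{\varepsilon m/2}$. For smaller $m$, Theorem 1(a) involves a constant number of lower probabilities, and (R3) applies directly. So assume both inequalities.

We describe a test for a given $t>0$. Each explanation has a *level*, initially $\ell_0(\mathbf Q)=0$. In round $j=0,\dots,T-1$, let $B_j(\theta)$ be the set of members of $\Delta(\theta)$ of lowest level. Spreading each weight evenly over this set gives loads
$$y_j(\mathbf Q)=\sum_{\theta\in U:\ \mathbf Q\in B_j(\theta)}\frac{w(\theta)}{|B_j(\theta)|}.$$
Take deterministic estimates $\hat y_j$ with $y_j\le\hat y_j\le2y_j$, and let $H_j=\{\mathbf Q:\hat y_j(\mathbf Q)>2Kt\}$. Thus $y_j>Kt$ on $H_j$, and $y_j\le2Kt$ elsewhere. Obtain $\ell_{j+1}$ by adding one to the levels in $H_j$. The test *passes* if all final levels are at most $k$.

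*The test can be run with a PH oracle.* Suppose $\ell_j$ is computable with such an oracle. By (R1), so is membership in $B_j(\theta)$, and (R3) estimates $|B_j(\theta)|$. Each term of $y_j(\mathbf Q)$ is at least $2^{-m}$, so rounding its estimate to $m+O(1)$ binary places costs an arbitrarily small constant relative error. A second use of (R3), followed by rescaling, gives $\hat y_j$ and hence $\ell_{j+1}$. Each of the $T$ rounds adds a constant number of oracle levels, and the final check adds one more.

*If $\lambda\le t$, the test passes.* Let $Z_j=\sum_{\mathbf Q}K^{\ell_j(\mathbf Q)}$. Comparison with a division of the weights whose loads are all at most $t$ gives
$$\sum_{\mathbf Q}y_j(\mathbf Q)K^{\ell_j(\mathbf Q)}=\sum_{\theta\in U}w(\theta)\min_{\mathbf Q\in\Delta(\theta)}K^{\ell_j(\mathbf Q)}\le tZ_j.$$
Hence $H_j$ contributes at most $Z_j/K$ to $Z_j$, and $Z_{j+1}\le2Z_j$. It follows that $Z_T\le2^T2^m<K^{k+1}$, so no level exceeds $k$.

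*If the test passes, then $\lambda\le2TK^2t$.* Call round $j$ *good* for $\theta$ if $|B_j(\theta)\setminus H_j|\ge|B_j(\theta)|/K$. In a round that is not good, there are two possibilities. Either $B_j(\theta)\subseteq H_j$, and the lowest level in $\Delta(\theta)$ rises. Or $B_{j+1}(\theta)=B_j(\theta)\setminus H_j$ is nonempty and smaller than $B_j(\theta)$ by a factor exceeding $K$. The latter cannot happen $k$ times in a row, because $|B_j(\theta)|\le K^k$. If none of the $k(k+1)$ rounds were good, the lowest level would therefore reach $k+1$, and the test would fail.

So every $\theta\in U$ has a good round. Choose one, say $j$, and spread $w(\theta)$ evenly over $B_j(\theta)\setminus H_j$. From the total choices assigned to round $j$, an explanation in $H_j$ receives nothing, and any other explanation $\mathbf Q$ receives at most $Ky_j(\mathbf Q)\le2K^2t$. Summing over the rounds proves the bound.

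Now run the test for every power of two between $2^{-m}$ and $2D$, and let $t$ be the least one that passes. Then $t<2\lambda$, so $\lambda\le2TK^2t\le4TK^2\lambda$. The number $2TK^2t$ is the required approximation. □

## 5 Conclusion

The uniform $\mathsf{NP}^{\mathsf{PP}}$-completeness of MAP found in [5] depends on judging each explanation by its own worst probability model. Asking whether a single model favors it over all rivals is PSPACE-complete, even with two stable models per total choice. For general programs in Table 1, approximating the shortfall is PSPACE-hard at factor $2^{n^{1-\varepsilon}}$ and falls into the polynomial hierarchy at factor $2^{\varepsilon n}$.

The explanations in our hard instances have exponentially small probability. Small probabilities are needed unless $\mathsf{PSPACE}=\mathsf{coNP}^{\mathsf{PP}}$. Indeed, a set $A$ that refutes admissibility through Theorem 1 has fewer than $1/\overline{\mathbb P}(\mathbf Q,\mathbf E)$ members, so it can be guessed when that probability is at least inverse polynomial.

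Three questions remain open. We do not know whether two stable models per total choice allow a constant gap, or whether the oracle level in Theorem 6 must grow as $\varepsilon$ decreases. Also, Theorem 4 shows that the largest min-entropy $-\log_2\mu$ of a marginal is PSPACE-hard to estimate within $n^{1-\varepsilon}$ bits. The proof does not extend to Shannon entropy, because honest transcripts carry very little of the total mass.

## References

1. D. Azzolini, E. Bellodi, and F. Riguzzi. MAP inference in probabilistic answer set programs. In *AIxIA 2022*. Springer, 2023.
2. D. Azzolini, G. Mazzotta, F. Ricca, and F. Riguzzi. Optimal probabilistic answer set programming: complexity and implementations. arXiv:2611.09022, 2026.
3. S. Butler, M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton. Hat guessing games. *SIAM J. on Discrete Mathematics*, 22(2):592–605, 2008.
4. A. R. Choudhuri, P. Hubáček, C. Kamath, K. Pietrzak, A. Rosen, and G. N. Rothblum. Finding a Nash equilibrium is no easier than breaking Fiat–Shamir. In *STOC*, 2019.
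5. F. G. Cozman and D. D. Mauá. The complexity of inferences and explanations in probabilistic logic programming. In *ECSQARU*, 2017.
6. F. G. Cozman and D. D. Mauá. On the semantics and complexity of probabilistic logic programs. *J. of Artificial Intelligence Research*, 60:221–262, 2017.
7. T. Eiter, W. Faber, M. Fink, and S. Woltran. Complexity results for answer set programming with bounded predicate arities and implications. *Annals of Mathematics and Artificial Intelligence*, 51:123–165, 2007.
8. U. Feige and J. Kilian. Making games short. In *STOC*, 1997.
9. S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. In *STOC*, 2016. arXiv:1601.06319, Theorem 3.1.
10. C. Jansen, G. Schollmeyer, and T. Augustin. Quantifying degrees of E-admissibility in decision making with imprecise probabilities. Technical Report 215, Department of Statistics, LMU Munich, 2018.
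11. I. Levi. *The Enterprise of Knowledge*. MIT Press, 1980.
12. M. L. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. *J. of Artificial Intelligence Research*, 9:1–36, 1998.
13. Y. Liu. Two messages suffice for quantum interactive proof systems. arXiv:2611.31236, 2026.
14. T. Lukasiewicz. Probabilistic description logic programs. *Int. J. of Approximate Reasoning*, 45(2):288–307, 2007.
15. D. D. Mauá and F. G. Cozman. Complexity results for probabilistic answer set programming. *Int. J. of Approximate Reasoning*, 118:133–154, 2020.
16. A. Meyerowitz, F. Richman, and E. Walker. Calculating maximum-entropy probability densities for belief functions. *Int. J. of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2(4):377–389, 1994.
17. C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71(3):181–185, 1986.
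18. S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20(2):257–301, 1995.
19. O. Reingold, G. N. Rothblum, and R. D. Rothblum. Constant-round interactive proofs for delegating computation. In *STOC*, 2016.
20. A. Schönhage. Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. *Acta Informatica*, 7:395–398, 1977.
21. A. Shamir. IP = PSPACE. *J. of the ACM*, 39(4):869–877, 1992.
22. A. Shen. IP = PSPACE: simplified proof. *J. of the ACM*, 39(4):878–880, 1992.
23. L. Stockmeyer. On approximation algorithms for #P. *SIAM J. on Computing*, 14(4):849–861, 1985.
24. S. Toda and O. Watanabe. Polynomial-time 1-Turing reductions from #PH to #P. *Theoretical Computer Science*, 100:205–221, 1992.
25. M. C. M. Troffaes. Decision making under uncertainty using imprecise probabilities. *Int. J. of Approximate Reasoning*, 45:17–29, 2007.
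26. J. H. van Lint. *Introduction to Coding Theory*, 3rd edition. Springer, 1999.
27. T.-A. Vu, S. Destercke, and F. Pichon. Upper entropy for 2-monotone lower probabilities. arXiv:2603.23558, 2026.
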